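# Minimax Rates, up to Logarithms, for Cumulative Hazard Regression over General Bounded Classes with Time-Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hazard regression models that restrict the effect of the covariates but leave the effect of time arbitrary. At each instant the hazard, as a function of the current covariate value, belongs to a known separable class $F$ of functions with values in $[0,B]$. From $n$ independent, identically distributed life histories we estimate the cumulative hazard along the covariate path of a new individual. The loss is squared error, counted for new individuals with no observed failure. For every such class whose convex hull contains the constants $0$ and $B$, we determine the minimax risk up to a power of $\log n$. It is the ordinary regression rate given by the uniform metric entropy of the convex hull of $F$. The upper bound requires no smoothness in time, no condition on the law of the covariate processes, and no lower bound on the probability of being at risk. For the individuals in the sample, a corresponding bound holds in the general counting process model without independence. The estimator makes a linear fit at each failure time and then corrects it by a convex program that works backward from the end of follow-up. The proof rests on a decomposition of convex bodies with small metric entropy.

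*Keywords and phrases:* Aalen model; additive risks; convex hull; counting process; Gaussian width; metric entropy; minimax risk; time-dependent covariate.

## 1 Introduction and Summary

Let $T$ be a lifetime and $Z(t)$ the value of a covariate process at time $t$. A regression model for $T$ is a statement about the hazard $\alpha(t,z)$ of an individual whose covariate at time $t$ equals $z$. Cox (1972) takes $\alpha(t,z)=\alpha_0(t)\exp(b'z)$. Aalen (1980) takes $\alpha$ to be linear in $z$, with coefficients that are arbitrary functions of time. Beran (1981), Dabrowska (1987) and McKeague and Utikal (1990) impose no such structure and average locally in $z$.

Li and Doss (1993) replaced the local average by a local linear fit. At each failure time they regress the failure indicators of those at risk on their covariates, and then they add up the fitted increments. No smoothing in $t$ takes place. For $p$ fixed covariates, the cumulative hazard is estimated at essentially the rate of $p$-dimensional regression, although $\alpha$ has $p+1$ arguments. Their aim was to use this method to fit the additive risks model

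$$\alpha(t,z)=\alpha_0(t)+\alpha_1(t,z_1)+\cdots+\alpha_p(t,z_p), \tag{1.1}$$

and so to escape the curse of dimensionality.

This raises a general question. Let $F$ be any class of functions of $z$ with values in $[0,B]$, and suppose only that

$$\alpha(t,\cdot)\in F\qquad\text{for every } t\in[0,1]. \tag{1.2}$$

How well can cumulative hazards be estimated? Is it always true that time costs nothing, or is this a special feature of local linear fitting?

There are two obstacles. First, linear smoothers have the wrong rate for many classes, such as functions of bounded variation (Donoho and Johnstone (1998)). A nonlinear smoother applied at each failure time is no remedy: the response is a coordinate vector, and every map on the coordinate vectors agrees with a linear map.

Second, it is not clear how to pool different failure times, since the hazard, the risk set and the covariates may all change between them. The target is the functional $z(\cdot)\mapsto\int_0^1\alpha(t,z(t))\,dt$ of a covariate path. These functionals form a much larger class than $F$, which can be infinite-dimensional even when $F$ is a line segment.

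We answer the question up to logarithmic factors. Let $H(\varepsilon)$ be the uniform $L^2$ metric entropy of the convex hull of $F$, and let $\varepsilon_n$ be the radius at which $1+H(\varepsilon)$ crosses $n\varepsilon^2$. Let $R_n(F)$ be the minimax mean squared error, from $n$ i.i.d. life histories, for the cumulative hazard of a new individual, the error being counted when that individual has no observed failure. The maximum is over all hazards satisfying (1.2) and all covariate, censoring and entry mechanisms allowed by the counting process model. Suppose $F$ is separable and its convex hull contains the constants $0$ and $B$. We prove that

$$c\,\frac{\varepsilon_n^2}{\log n}\;\le\;R_n(F)\;\le\;C\,\varepsilon_n^2(\log n)^{9/2}, \tag{1.3}$$

where $c$ and $C$ depend only on $B$.

The quantity $\varepsilon_n^2$ is the familiar entropy rate for regression (Birgé (1983), Yang and Barron (1999)). When $F$ is convex, the lower bound already holds with fixed covariates, hazards that are constant in time, and no censoring before time 1. Thus for convex $F$, time variation, moving covariates and censoring together raise the worst-case risk by at most a power of $\log n$.

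When $F$ is not convex, nothing is gained over its convex hull, apart from such a factor. For example, consider $\alpha(t,z)=g_t(b_t'z)$ with $z\in\mathbb R^p$, where the bounded increasing link $g_t$ and the direction $b_t$ are arbitrary in time. Its rate is $n^{-(p+1)/(2p+1)}$, up to logarithms.

Most later work estimates $\alpha$ itself and needs regularity in time. This is true of the kernel estimators of Nielsen and Linton (1995) and of the additive estimators of Linton, Nielsen and van de Geer (2003) and Bischofberger et al. (2023). Comte, Gaïffas and Guilloux (2011) obtain adaptive minimax rates over anisotropic Besov classes. Munch et al. (2024) treat log hazards of bounded variation jointly in $(t,z)$. Both papers assume fixed covariates and an exposure density bounded below. Gaïffas and Guilloux (2012) treat high-dimensional additive effects that are constant in time. Lee, Chen and Ishwaran (2021) prove consistency of boosting with time-dependent covariates. We know of no earlier characterization of the risk under (1.2) for a general class with time-dependent covariates.

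Section 2 defines the estimators and Section 3 states the results. Theorem 1 bounds the error in terms of three properties of the smoother used at each instant. Theorem 2, a statement about convex bodies, shows that a smoother with all three always exists. Theorems 3 and 4 give the two sides of (1.3). Section 4 treats particular models, including (1.1), and Section 5 contains the proofs.

## 2 The Model and the Estimators

### 2.1 Counting Process Formulation

We use the framework of Aalen (1978); see Andersen et al. (1993, Chapter II). Let $N=(N_1,\dots,N_n)'$, $n\ge2$, be a multivariate counting process on $[0,1]$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Its predictable intensity $\lambda$ satisfies $0\le\lambda_i\le B$. Put $\Lambda(t)=\int_0^t\lambda(s)\,ds$ and $M=N-\Lambda$.

We also observe predictable at-risk indicators $Y_i(t)\in\{0,1\}$ and predictable covariates $Z_i(t)$ with values in a measurable space $\mathcal Z$. The regression model is

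$$\lambda_i(t)=Y_i(t)\,\alpha(t,Z_i(t)), \tag{2.1}$$

with $\alpha:[0,1]\times\mathcal Z\to[0,B]$ measurable. It covers independent right censoring, delayed entry and recurrent events.

Let $F$ be a class of measurable functions from $\mathcal Z$ to $[0,B]$, and let $\operatorname{conv}F$ be the set of its finite convex combinations. Define

$$K(t)=\text{closure of }\big\{\big(Y_i(t)\varphi(Z_i(t))\big)_{i\le n}:\varphi\in\operatorname{conv}F\big\}\subset\mathbb R^n .$$

This compact convex set is known just before time $t$. Under (1.2) and (2.1), it contains $\lambda(t)$.

### 2.2 A Class of Nonparametric Estimators

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Let $g$ be a standard normal vector. For a finite set $G=-G\subset\mathbb R^n$, put

$$\|x\|_G=\max_{\gamma\in G}\langle\gamma,x\rangle,\qquad w(G)=E\|g\|_G .$$

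Then $\|\cdot\|_G$ is a seminorm, and $w(G)$ is the Gaussian width of $G$. Since $w(G)\ge E|\langle\gamma,g\rangle|$, we have $|\gamma|\le2w(G)$ for all $\gamma\in G$.

A *smoothing pair* $(W,G)$ consists of such a set $G$ and an $n\times n$ matrix $W$ for which $\bar W=I-W$ satisfies $\|\bar W\|\le1$. Its *cost* on a set $K$ is

$$\kappa=\|W\|_{HS}^2+\sqrt{\log n}\;w(G)+\eta^2,\qquad \eta=\sup_{u,v\in K}\operatorname{dist}\big(\bar W(u-v),\operatorname{conv}G\big). \tag{2.2}$$

The matrix $W$ is a linear smoother, and the first term measures its variance. Its bias may be large, provided that the bias lies close to a set of small width.

Let $(W(t),G(t))$ be a predictable smoothing pair whose cost $\kappa(t)$ on $K(t)$ is a bounded process. For $u\in L^2([0,1];\mathbb R^n)$ define

$$\Phi(u)=\int_0^1\Big\{\Big\|\int_{(t,1]}\bar W(s)\big(dN(s)-u(s)\,ds\big)\Big\|_{G(t)}+\operatorname{dist}^2\big(u(t),K(t)\big)\Big\}\,dt. \tag{2.3}$$

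This functional is convex and continuous. Let $\hat\lambda$ be a measurable choice with $\Phi(\hat\lambda)\le\inf\Phi+1$, for instance the first such term of a fixed dense sequence in $L^2$. Our estimator is

$$\hat\Lambda(t)=\int_0^tW(s)\,dN(s)+\int_0^t\bar W(s)\hat\lambda(s)\,ds. \tag{2.4}$$

The first term has the form of the estimators of Aalen and of Li and Doss. The second estimates its bias. The function $\hat\lambda$ is only auxiliary, and we do not claim that it is close to $\lambda$.

**Remark.** Like the Dantzig selector of Candès and Tao (2007), (2.3) asks for residuals that are nearly uncorrelated with certain directions. The essential point here is that the directions available at time $t$ are compared only with the residuals accumulated *after* $t$. Those directions are known at time $t$, while the noise in those residuals is a future martingale increment.

### 2.3 The Canonical Pair and Estimates for a New Individual

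**The canonical pair.** Enumerate the smoothing pairs with rational entries. At time $t$, take the first whose cost on $K(t)$ is within 1 of the infimum over all pairs. It exists because the cost is continuous in the entries. Its cost is at most $n+1$, since $(I,\{0\})$ has cost $n$. Under condition (F1) below, it is a measurable function of $(Y_i(t),Z_i(t))_{i\le n}$ and hence predictable. Section 4 gives explicit alternatives.

**A new individual.** For an at-risk path $y(\cdot)$ and a covariate path $z(\cdot)$, we wish to estimate

$$A(y,z)=\int_0^1y(t)\,\alpha(t,z(t))\,dt.$$

Fix a measurable rule giving $(W(t),G(t))$ in terms of the current indicators and covariates. Insert in position $k$ of the sample a fictitious individual with paths $(y,z)$ and no failures. Compute (2.4) for these $n+1$ individuals and take the $k$th coordinate of $\hat\Lambda(1)$. Let $\hat A(y,z)$ be the average of these numbers over $k=1,\dots,n+1$. Adding the query point to the design is a device used in regression by Forster and Warmuth (2002).

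## 3 Risk Bounds for the Estimators

### 3.1 Notation and Assumptions

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B$. Condition (F1) is assumed throughout and serves only for measurability. Condition (F2) is used only for the lower bound.

**(F1)** There is a countable $F_0\subset F$ such that, on each finite subset of $\mathcal Z$, every member of $F$ is a limit of members of $F_0$.

**(F2)** The constants $0$ and $B$ belong to $\operatorname{conv}F$.

For a finitely supported probability measure $Q$ on $\mathcal Z$, let $\mathcal N(\varepsilon,Q)$ be the least number of closed $L^2(Q)$ balls of radius $\varepsilon$, centered in $\operatorname{conv}F$, that cover $\operatorname{conv}F$. Put

$$H(\varepsilon)=\sup_Q\log\mathcal N(\varepsilon,Q),\qquad \varepsilon_n=\inf\{\varepsilon>0:1+H(\varepsilon)\le n\varepsilon^2\}. \tag{3.1}$$

Then $\varepsilon_n$ is finite, nonincreasing in $n$, and at least $n^{-1/2}$.

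In the *i.i.d. model*, $(N_i,Y_i,Z_i)$, $i=0,1,\dots,n$, are independent copies of a triple satisfying (2.1). Individual 0 is not in the sample. The risk of an estimator $\tilde A$ is

$$r(\tilde A)=E\Big[I\big(N_0(1)=0\big)\big\{\tilde A(Y_0,Z_0)-A(Y_0,Z_0)\big\}^2\Big]. \tag{3.2}$$

We set $R_n(F)=\inf_{\tilde A}\sup r(\tilde A)$, the supremum being over all such models satisfying (1.2).

To interpret (3.2), suppose the covariates are fixed or external, so that $S(1\mid z)=\exp\{-A(\mathbf 1,z)\}$ is the survival probability along the path $z$. Let $\pi(z)$ be the conditional probability of being at risk and failure-free throughout $(0,1]$. Then $\hat S(1\mid z)=\exp\{-\max(\hat A(\mathbf 1,z),0)\}$ satisfies

$$E\big[\pi(Z_0)\{\hat S(1\mid Z_0)-S(1\mid Z_0)\}^2\big]\le r(\hat A).$$

If $\pi$ is bounded below, the weight can be dropped at the cost of a constant. Other time intervals are handled by restricting $N$ and $Y$ to them.

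### 3.2 Main Theorems

The first theorem assumes neither independence nor (2.1).

**Theorem 1.** *Let $N$ be a multivariate counting process with intensities bounded by $B$. For any predictable smoothing pair with bounded cost,*

$$E\sup_{t\le1}|\hat\Lambda(t)-\Lambda(t)|^2\le C\Big(1+E\int_0^1\big\{\kappa(t)+\operatorname{dist}^2(\lambda(t),K(t))\big\}\,dt\Big).$$

The next theorem controls the cost by the entropy at a single scale.

**Theorem 2.** *Let $K\subset b\mathbb B$ be a symmetric compact convex subset of $\mathbb R^n$. Let $\Theta\subset K$ be a finite symmetric set containing $0$, with $K\subset\Theta+\varepsilon\mathbb B$ and $\log(2|\Theta|)\le D$, where $\varepsilon>0$ and $D\ge1$. Put $\ell=\lceil\log_2(2+b/\varepsilon)\rceil$. Then there is a symmetric matrix $W$ with eigenvalues in $[0,1]$ such that*

$$\|W\|_{HS}^2\le16D,\qquad w\big((I-W)\Theta\big)\le C\ell^4\varepsilon\sqrt D,$$

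*where $C$ is an absolute constant.*

The obvious bound for $w(\Theta)$ is $b\sqrt{2D}$. A smoother with about $D$ degrees of freedom thus replaces the radius $b$ by the resolution $\varepsilon$, up to logarithms.

The closest result we know is that of Milman and Pisier (1987), who control Gaussian widths through the volumes of projections in all dimensions; see also Pisier (1989). Relations between width, entropy and statistical risk for a single convex set are studied by Neykov (2022), Mourtada (2023) and Pathak and Zhivotovskiy (2026).

**Corollary 1.** *Under (F1), the canonical pair satisfies $\kappa(t)\le Cn\varepsilon_n^2(\log n)^{9/2}$ for every risk set and all covariate values. Hence, if (1.2) and (2.1) hold,*

$$E\sup_{t\le1}\frac1n\sum_{i=1}^n\big\{\hat\Lambda_i(t)-\Lambda_i(t)\big\}^2\le C\varepsilon_n^2(\log n)^{9/2}.$$

**Theorem 3.** *Assume (F1) and the i.i.d. model. Suppose the rule defining $\hat A$ has cost at most $\bar\kappa$ on every configuration of $n+1$ individuals. Then for every measurable $\alpha^*$ with $\alpha^*(t,\cdot)\in\operatorname{conv}F$ for all $t$,*

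$$r(\hat A)\le C\Big(\frac{1+\bar\kappa}{n}+E\int_0^1Y_0(t)\,(\alpha-\alpha^*)^2(t,Z_0(t))\,dt\Big).$$

*In particular, $R_n(F)\le C\varepsilon_n^2(\log n)^{9/2}$.*

**Theorem 4.** *Under (F1) and (F2), $R_n(F)\ge c\,\varepsilon_n^2/\log n$. The bound holds already for single lifetimes with fixed covariates, no delayed entry and no censoring before time 1.*

## 4 Rates for Particular Models

In this section we assume the i.i.d. model, and hazards take values in $[0,B]$. Constants may depend on the parameters defining the class.

### 4.1 Classes for Which the Linear Fit Suffices

Suppose every member of $F$ is within $\delta$, in supremum norm, of a linear space $V$ of measurable functions with dimension $D\ge1$. Let $W(t)$ be the orthogonal projection onto $\{(Y_i(t)f(Z_i(t)))_i:f\in V\}$, and let $G(t)=\{0\}$. The cost is at most $D+4n\delta^2$, so

$$R_n(F)\le C(D/n+\delta^2).$$

If $0\in F$ we may take $\hat\lambda=0$, and (2.4) is Aalen's least squares estimator in a basis of $V$. Polynomial approximation gives the following bounds for covariates in $[0,1]^p$.

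1. If $\alpha(t,\cdot)$ lies in a fixed Hölder ball of order $\beta$, the risk is $O(n^{-2\beta/(2\beta+p)})$.
2. In the additive risks model (1.1), with each $\alpha_j(t,\cdot)$ in such a ball, it is $O(n^{-2\beta/(2\beta+1)})$. No condition on the dependence among the covariates is needed.
3. For $\alpha(t,z)=\alpha_0(t)\exp(b(t)'z)$, with $b(\cdot)$ measurable and bounded by a given constant, it is $O((\log n)^p/n)$. Here one uses Taylor polynomials of degree $\lceil\log n\rceil$.

### 4.2 Classes Fitted with the Backward Correction

**Monotone hazards.** Let $\alpha(t,\cdot)$ be nondecreasing in a real covariate. Order the risk set by the current covariate value, and let $W(t)$ average over consecutive blocks of $k$ individuals. Then $\|W\|_{HS}^2\le n/k+1$.

The set $K(t)$ is the convex hull of at most $n+1$ step vectors. The matrix $\bar W$ maps each of them to a vector supported on one block, of length at most $B\sqrt k$. Let $G(t)$ consist of the differences of these images. Then $\eta=0$ and $w(G)\le C\sqrt{k\log n}$. Taking $k\asymp(n/\log n)^{2/3}$ gives risk $O((\log n/n)^{2/3})$.

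**Monotone index models.** Let $F$ consist of the functions $g(b'z)$ on $\mathbb R^p$, with $g$ nondecreasing and $[0,B]$-valued. On finite sets, $\operatorname{conv}F$ is $B$ times the convex hull of the indicators of half-spaces.

Half-spaces cut $O(m^p)$ subsets from $m$ points, so their $L^2(Q)$ covering numbers are $O(\varepsilon^{-2p})$ uniformly in $Q$ (Matoušek (1999), Lemma 5.14). Covering numbers $O(\varepsilon^{-v})$ imply entropy $O(\varepsilon^{-2v/(v+2)})$ for the convex hull (van der Vaart and Wellner (1996), Theorem 2.6.9). Thus $H(\varepsilon)=O(\varepsilon^{-2p/(p+1)})$. This order is attained for the uniform distribution on a ball (Siegel and Xu (2024)), and hence for finitely supported measures, by the law of large numbers. By (1.3),

$$R_n(F)=n^{-(p+1)/(2p+1)}(\log n)^{O(1)}.$$

The exponent exceeds $1/2$ in every dimension. The same rate holds for the finite-dimensional class $\{B\,I(b'z>a)\}$, which has the same convex hull on finite sets.

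**Many covariates.** Consider Aalen's model with covariates in $[0,1]^p$, $p\ge2$, and a coefficient vector of $\ell_1$ norm at most $L$ at each time. Take $W=0$ and $G(t)=\{\pm2L(Y_i(t)Z_{ij}(t))_i:0\le j\le p\}$, where $Z_{i0}=1$. The risk is $O(\sqrt{\log n\,\log p/n})$, with a constant independent of $p$.

### 4.3 Remarks on the Rate of Convergence

The two sides of (1.3) differ by $(\log n)^{11/2}$, and we do not know how much of this gap is necessary. The class $F$ is taken as known, and adaptation to it is not treated. Given the smoothing pair, (2.3) is a convex program, but we do not claim that the canonical pair can be found efficiently. Finally, our bounds concern error averaged over individuals. They do not give pointwise limit laws of the kind obtained by Li and Doss.

## 5 Proofs of the Theorems

We use three standard facts about Gaussian processes.

**(G1)** (Sudakov; Vershynin (2018), Section 7.4.) If $G$ contains $m$ points at mutual distances at least $\delta$, then $\log m\le Cw(G)^2/\delta^2$.

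**(G2)** (Talagrand (1987); Vershynin (2018), Section 8.6.) If a random vector $\xi$ satisfies $P(|\langle a,\xi\rangle|>s)\le2e^{-s^2/\sigma^2}$ for all unit vectors $a$ and all $s>0$, then $E\|\xi\|_G\le C\sigma w(G)$.

**(G3)** If $\xi$ takes at most $m$ values and has any joint distribution with $g$, then

$$E\langle\xi,g\rangle\le2\|\xi\|_2\sqrt{\log2m},\qquad\text{where }\|\xi\|_2=(E|\xi|^2)^{1/2}.$$

The constants in (G1) and (G2) are absolute. For (G3), let $\chi_1,\chi_2,\dots$ be the components of $g$ in the directions of the nonzero values of $\xi$. Since $Ee^{\chi_k^2/4}=\sqrt2$, Jensen's inequality gives $E\max_k\chi_k^2\le4\log2m$. Now apply the Schwarz inequality to $|\xi|\max_k|\chi_k|$.

The following lemma is needed for Theorem 1. It combines the trace method of Ahlswede and Winter (2002) with an inequality of Delyon (2009).

**Lemma 5.1.** *Fix $t$ and let $X=\int_{(t,1]}\bar W\,dM$, where $\bar W$ is predictable and $\|\bar W\|\le1$. If $G$ is a finite symmetric $\mathcal F_t$-measurable set, then*

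$$E(\|X\|_G\mid\mathcal F_t)\le C\sqrt{\log n}\;w(G).$$

**Proof.** All expectations are conditional on $\mathcal F_t$, so $G$ may be treated as fixed. Let $v_j(s)$ be the $j$th column of $\bar W(s)$. Then $|v_j|\le1$ and $\sum_jv_jv_j'\le I$. Put

$$V(s)=\sum_j\int_{(t,s]}v_jv_j'\,dN_j,\qquad U(s)=\operatorname{tr}e^{V(s)}.$$

For $|v|\le1$ we have $e^{vv'}\le I+2vv'$. The Golden–Thompson inequality therefore gives

$$\operatorname{tr}e^{V+vv'}\le\operatorname{tr}(e^Ve^{vv'})\le\operatorname{tr}e^V+2v'e^Vv.$$

Hence the compensator of $U$ has rate at most $2B\sum_jv_j'e^{V(s-)}v_j\le2BU(s-)$. It follows that $e^{-2B(s-t)}U(s)$ is a nonnegative local supermartingale, and so $EU(1)\le ne^{2B}$. By Markov's inequality, the event $\Omega=\{\|V(1)\|\le2\log n\}$ has $P(\Omega^c)\le e^{2B}/n$.

Next, $e^{u-u^2/6}\le1+u+u^2/3$ for all real $u$. Indeed, the difference of the logarithms of the right and left sides vanishes at 0 and has derivative $u^3/\{9(1+u+u^2/3)\}$.

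Fix $a\in\mathbb R^n$ and put $u_j=\langle a,v_j\rangle$ and $f_j=u_j-u_j^2/6$. The variable

$$\exp\Big\{\sum_j\int_{(t,1]}f_j\,dN_j-\sum_j\int_t^1(e^{f_j}-1)\lambda_j\,ds\Big\}$$

is the terminal value of a nonnegative local martingale starting at 1, so its mean is at most 1. Its exponent is at least $\langle a,X\rangle-a'V(1)a/6-B|a|^2/3$. Therefore

$$E\big[e^{\langle a,X\rangle}I_\Omega\big]\le\exp\{|a|^2(\log n+B)/3\}.$$

By Chernoff's bound, $XI_\Omega$ satisfies the hypothesis of (G2) with $\sigma^2=4(\log n+B)/3$. This bounds $E\|X\|_GI_\Omega$ as required. Finally $E|X|^2\le nB$, so

$$E\|X\|_GI_{\Omega^c}\le2w(G)\{nB\,P(\Omega^c)\}^{1/2}\le Cw(G).\qquad\square$$

**Proof of Theorem 1.** Define

$$X(t)=\int_{(t,1]}\bar W\,dM,\qquad \Delta(t)=\int_t^1\bar W(\hat\lambda-\lambda)\,ds.$$

Let $d(t)$ and $\hat d(t)$ be the distances of $\lambda(t)$ and $\hat\lambda(t)$ from $K(t)$. Suppressing the argument $t$, we have

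$$\Phi(\lambda)=\int_0^1\big(\|X\|_G+d^2\big)\,dt,\qquad \Phi(\hat\lambda)=\int_0^1\big(\|X-\Delta\|_G+\hat d^2\big)\,dt.$$

By the triangle inequality and the choice of $\hat\lambda$,

$$\int_0^1\big(\|\Delta\|_G+d^2+\hat d^2\big)\,dt\le\Phi(\hat\lambda)+\Phi(\lambda)\le2\Phi(\lambda)+1. \tag{5.1}$$

By (2.2) and $\|\bar W\|\le1$, the vector $\bar W(\hat\lambda-\lambda)$ lies within $\eta+d+\hat d$ of $\operatorname{conv}G$ at each time. Let $m=\sup_t|\Delta(t)|$, which is finite. Since $\Delta$ is absolutely continuous and $\Delta(1)=0$,

$$|\Delta(s)|^2=2\int_s^1\big\langle\Delta,\bar W(\hat\lambda-\lambda)\big\rangle\,dt\le2\int_0^1\|\Delta\|_G\,dt+2m\int_0^1(\eta+d+\hat d)\,dt.$$

The last term is at most $m^2/2+6\int_0^1(\eta^2+d^2+\hat d^2)\,dt$. Taking the supremum over $s$ and using (5.1), we get

$$m^2\le24\,\Phi(\lambda)+12+12\int_0^1\eta^2\,dt. \tag{5.2}$$

Lemma 5.1 and Fubini's theorem give

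$$E\,\Phi(\lambda)\le E\int_0^1\big\{C\sqrt{\log n}\;w(G)+d^2\big\}\,dt. \tag{5.3}$$

Finally, (2.4) shows that

$$\hat\Lambda(t)-\Lambda(t)=\int_0^tW\,dM+\Delta(0)-\Delta(t).$$

By Doob's inequality and the orthogonality of the $M_j$,

$$E\sup_t\Big|\int_0^tW\,dM\Big|^2\le4B\,E\int_0^1\|W\|_{HS}^2\,dt.$$

Together with (5.2) and (5.3), this proves the theorem. $\square$

**Proof of Theorem 2.** There are four steps. Step 2 is the semigroup argument behind Pisier's $K$-convexity estimate (Pisier (1989), Chapter 2). Step 4 applies Maurey's sampling argument (Pisier (1981)) at each level of a chain; compare its use for entropy duality by Artstein et al. (2004). All constants in this proof are absolute.

*Step 1: construction of $W$.* Let

$$\mathcal C=\big\{E[g\,\theta(g)']:\ \theta:\mathbb R^n\to\operatorname{conv}\Theta\text{ measurable}\big\}.$$

This set of matrices is convex and compact, being a continuous linear image of a weakly compact convex subset of Gaussian $L^2$. Replacing $\theta(g)$ by $\theta(O'g)$ shows that $\mathcal C$ is closed under left multiplication by orthogonal matrices $O$. By convexity, it is closed under left multiplication by every matrix of norm at most 1. For symmetric $P$, pointwise maximization over $\theta(g)$ gives

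$$w(P\Theta)=\max_{\Gamma\in\mathcal C}\operatorname{tr}(P\Gamma). \tag{5.4}$$

Put $\mu=2\ell\varepsilon/\sqrt D$, and let $\Gamma_0$ be the point of $\mathcal C$ nearest to $\mu I$ in Hilbert–Schmidt norm. Write its singular value decomposition as $O_1\Sigma O_2'$. The matrix $\Gamma_1=O_2\min(\Sigma,\mu)O_2'$ is a contraction times $\Gamma_0$, so it lies in $\mathcal C$. Since $\operatorname{tr}\Gamma_0\le\operatorname{tr}\Sigma$,

$$\|\mu I-\Gamma_1\|_{HS}\le\|\mu I-\Sigma\|_{HS}\le\|\mu I-\Gamma_0\|_{HS}.$$

The nearest point is unique, so $\Gamma_0=\Gamma_1$. Thus $W=\Gamma_0/\mu$ is symmetric with eigenvalues in $[0,1]$.

The nearest point property also gives $\operatorname{tr}\{\bar W(\Gamma-\Gamma_0)\}\le0$ for all $\Gamma\in\mathcal C$. Put $G=\bar W\Theta$ and $\omega=w(G)$. By (5.4),

$$\omega=\mu\operatorname{tr}(\bar WW). \tag{5.5}$$

*Step 2: a nearly Gaussian point of $\operatorname{conv}\Theta$.* Choose a map $\theta$ representing $\Gamma_0$, and let $\theta=\sum_{k\ge0}\theta_k$ be its Hermite expansion by degree. Then $\theta_1(g)=\mu Wg$.

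By Bernstein's inequality, a polynomial $q$ of degree at most $\ell$ satisfies $|q'(0)|\le2\ell\max_{|\rho|\le1/2}|q(\rho)|$. The Hahn–Banach and Riesz theorems then give a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most 1, with $\int q\,d\nu=q'(0)/(2\ell)$ for all such $q$. With $\tilde g$ an independent copy of $g$, define

$$x=\int E\Big[\theta\big(\rho g+\sqrt{1-\rho^2}\,\tilde g\big)\,\Big|\,g\Big]\,\nu(d\rho).$$

Since $\operatorname{conv}\Theta$ is symmetric and convex, it contains $x$. The conditional expectation multiplies $\theta_k$ by $\rho^k$. Hence

$$x=\frac{\varepsilon}{\sqrt D}\,Wg+\zeta,\qquad\|\zeta\|_2\le2^{-\ell}b\le\varepsilon, \tag{5.6}$$

where $\zeta$ involves only degrees greater than $\ell$. In particular, $\zeta$ is orthogonal to every linear function of $g$.

*Step 3: the bound on $W$.* Put $h=\|W\|_{HS}/\sqrt D$. By (5.6),

$$E\langle x,Wg\rangle=\varepsilon\sqrt D\,h^2,\qquad\|x\|_2\le\varepsilon(h+1).$$

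Let $x^\circ$ be a point of $\Theta$ nearest to $x$, so that $|x-x^\circ|\le\varepsilon$. Apply the Schwarz inequality to $E\langle x-x^\circ,Wg\rangle$ and (G3) to $E\langle Wx^\circ,g\rangle$. This gives

$$\varepsilon\sqrt D\,h^2\le\varepsilon\sqrt D\,h+2\varepsilon(h+2)\sqrt D.$$

Thus $h^2\le3h+4$, so $h\le4$. This proves the first assertion and shows that $\|x\|_2\le5\varepsilon$.

*Step 4: the bound on the width.* Since $\bar Wx\in\operatorname{conv}G$, there is a random point $y\in G$ with $E(y\mid g)=\bar Wx$. By (5.5) and (5.6),

$$E\langle y,g\rangle=\frac{\varepsilon}{\sqrt D}\operatorname{tr}(\bar WW)=\frac{\omega}{2\ell}. \tag{5.7}$$

We now replace $y$ by a short vector that takes few values and has nearly the same correlation with $g$.

Let $r=C_0\ell^{5/2}\varepsilon$, with $C_0\ge2$ to be chosen, and put $\delta_j=2^{\ell-j}r$ for $0\le j\le\ell$. Let $G_0=\{0\}$. For $j\ge1$, let $G_j$ be a maximal $\delta_j$-separated subset of $G$. Since $\delta_0\ge b$, for every $j$ there is a map $\pi_j:G\to G_j$ that moves points by at most $\delta_j$. By (G1), $\log|G_j|\le C\omega^2/\delta_j^2$. Therefore the increment $\pi_j-\pi_{j-1}$ has length at most $3\delta_j$ and takes at most $\exp(C\omega^2/\delta_j^2)$ values.

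Put $m_j=4^{\ell-j}=\delta_j^2/r^2$. Let the $y_{jk}$ be conditionally independent copies of $y$ given $g$, and define

$$\xi=\sum_{j=1}^{\ell}\frac1{m_j}\sum_{k=1}^{m_j}\big(\pi_jy_{jk}-\pi_{j-1}y_{jk}\big).$$

This vector has three properties.

(a) We have $E(\xi\mid g)=E(\pi_\ell y\mid g)$, which is within $r$ of $\bar Wx$. The conditional mean squared deviation of $\xi$ from this mean is at most $\sum_j9\delta_j^2/m_j=9\ell r^2$. Hence $\|\xi\|_2\le5\varepsilon+r+3\sqrt\ell\,r\le9\sqrt\ell\,r$.

(b) The logarithm of the number of values of $\xi$ is at most $\sum_jCm_j\omega^2/\delta_j^2=C\ell\omega^2/r^2$.

(c) Each inner average lies in $2\bar WK$, by the convexity and symmetry of $K$. Thus $\xi\in2\ell\bar WK$. Consequently there is a function $\xi^\circ$ of $\xi$, with values in $2\ell G$, such that $|\xi-\xi^\circ|\le2\ell\varepsilon\le r$.

By (5.7) and (a),

$$\frac{\omega}{2\ell}=E\langle y-\pi_\ell y,g\rangle+E\langle\xi^\circ,g\rangle+E\langle\xi-\xi^\circ,g\rangle.$$

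The vectors $y-\pi_\ell y$ and $\xi^\circ$ each take at most $|\Theta|$ values, and (b) bounds the number of values of $\xi-\xi^\circ$. Three applications of (G3) give

$$\frac{\omega}{2\ell}\le2r\sqrt D+20\sqrt\ell\,r\sqrt D+4\ell\varepsilon\Big(1+\frac{C\sqrt\ell\,\omega}{r}\Big),$$

where $C$ does not depend on $C_0$. The coefficient of $\omega$ on the right is $4C/(C_0\ell)$. Choose $C_0$ so that this is at most $1/(4\ell)$. Then $\omega\le C\ell^{3/2}r\sqrt D\le C\ell^4\varepsilon\sqrt D$, after changing $C$. $\square$

**Proof of Corollary 1.** Let $\delta=2\varepsilon_n$, so that $1+H(\delta)\le n\delta^2$. Take $Q$ to be the empirical measure of $Z_1(t),\dots,Z_n(t)$. Multiplication by the $Y_i(t)$ does not increase distances. Hence $K(t)$ is covered by at most $e^{H(\delta)}$ balls of radius $\delta\sqrt n$ centered in $K(t)$.

Let $\Theta$ be the set of differences of these centers. Apply Theorem 2 with

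$$K=K(t)-K(t),\qquad b=B\sqrt n,\qquad\varepsilon=2\delta\sqrt n,\qquad D=2n\delta^2.$$

Since $\delta\ge n^{-1/2}$, we have $\ell\le C\log n$. The pair $(W,G)$ with $G=\bar W\Theta$ satisfies

$$\|W\|_{HS}^2\le32n\delta^2,\qquad w(G)\le Cn\delta^2(\log n)^4,\qquad\eta^2\le4n\delta^2.$$

The canonical pair costs at most 1 more than this one, and $n\varepsilon_n^2\ge1$. This proves the first assertion. The second follows from Theorem 1, because $\lambda(t)\in K(t)$. $\square$

**Proof of Theorem 3.** Inserting individual 0 in position $k$ produces an i.i.d. sample of size $n+1$. In the joint filtration, this sample is a multivariate counting process satisfying (2.1).

On the event $N_0(1)=0$, individual 0 coincides with the fictitious individual used to compute $\hat A(Y_0,Z_0)$. Moreover, $A(Y_0,Z_0)$ is its compensator at time 1. Jensen's inequality for the average over $k$ therefore gives

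$$r(\hat A)\le\frac1{n+1}\sum_{k=1}^{n+1}E\{\hat\Lambda_k(1)-\Lambda_k(1)\}^2=\frac{E|\hat\Lambda(1)-\Lambda(1)|^2}{n+1},$$

where the right side refers to an i.i.d. sample of size $n+1$. Now apply Theorem 1, using

$$\operatorname{dist}^2(\lambda(t),K(t))\le\sum_iY_i(t)\,(\alpha-\alpha^*)^2(t,Z_i(t)).$$

For the last assertion take $\alpha^*=\alpha$ and the canonical pair, and use Corollary 1 together with $\varepsilon_{n+1}\le\varepsilon_n$. $\square$

**Proof of Theorem 4.** For a finitely supported $Q$, let $P_\alpha$ be the law of $n$ individuals with fixed covariates drawn from $Q$ and hazard $\alpha$, each observed until $T_i\wedge1$. Let $\tilde A$ be any estimator, which we may truncate to $[0,B]$. Write $\tilde a(z)$ for its value at $y\equiv1$ and the constant path $z$. The conditional probability of surviving to time 1 is at least $e^{-B}$, so

$$r(\tilde A)\ge e^{-B}E_\alpha\Big\|\tilde a-\int_0^1\alpha(t,\cdot)\,dt\Big\|_{L^2(Q)}^2. \tag{5.8}$$

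*Step 1: passage to the convex hull.* We use a random form of the rapid switching familiar in control theory (Warga (1972)). Let $\varphi=\sum_jp_j\varphi_j$ be a finite convex combination of members of $F$. Divide $[0,1]$ into $k$ equal intervals. On each of them, independently, set $\alpha_k(t,\cdot)=\varphi_j$ with probability $p_j$. Every realization satisfies (1.2). Also, $\int_0^s\alpha_k(t,z)\,dt$ has mean $s\varphi(z)$ and variance at most $B^2/k$.

The density of $P_{\alpha_k}$ with respect to the law with unit hazard is

$$\prod_{i:T_i\le1}\alpha_k(T_i,Z_i)\;\exp\Big\{\sum_i\int_0^{T_i\wedge1}\big(1-\alpha_k(t,Z_i)\big)\,dt\Big\}.$$

Fix data with distinct failure times. For large $k$ these times lie in different intervals, so the product has mean $\prod_{i:T_i\le1}\varphi(Z_i)$. The exponential converges in probability to its value for the hazard $\varphi$. Both factors are bounded, since $n$ is fixed. Thus the averaged density converges almost everywhere to that of $P_\varphi$. By Scheffé's lemma, the mixture of the $P_{\alpha_k}$ converges to $P_\varphi$ in total variation.

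Average (5.8) over $\alpha_k$ and let $k\to\infty$. Since the loss is bounded, we obtain, for every $Q$,

$$R_n(F)\ge e^{-B}\inf_{\tilde a}\sup_{\varphi\in\operatorname{conv}F}E_\varphi\|\tilde a-\varphi\|_{L^2(Q)}^2. \tag{5.9}$$

*Step 2: testing.* For time-constant hazards $\varphi,\psi$ with values in $[B/2,B]$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\varphi,P_\psi)\le n\int\Big(\varphi\log\frac\varphi\psi-\varphi+\psi\Big)\,dQ\le\frac{2n}B\|\varphi-\psi\|_{L^2(Q)}^2. \tag{5.10}$$

By (F2), the constants $B$ and $B(1-n^{-1/2}/2)$ belong to $\operatorname{conv}F$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_n(F)\ge c/n$. We may therefore assume that $n\varepsilon_n^2\ge C_1\log n$, for a large constant $C_1$ depending only on $B$.

Put $\varepsilon=\varepsilon_n/2$. By (3.1), $H(\varepsilon)>n\varepsilon^2-1\ge n\varepsilon^2/2$. Choose $Q$ with $\log\mathcal N(\varepsilon,Q)>n\varepsilon^2/2$. In particular $\varepsilon<B$, and $J=\lceil\log_2(B/\varepsilon)\rceil$ satisfies $1\le J\le C\log n$.

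Let $m(\delta)$ be the largest size of a $\delta$-separated subset of $\operatorname{conv}F$ contained in an $L^2(Q)$ ball of radius $2\delta$. Then

$$\mathcal N(\delta,Q)\le m(\delta)\,\mathcal N(2\delta,Q),\qquad\mathcal N(2^J\varepsilon,Q)=1.$$

Hence for some $\delta\ge\varepsilon$ there is such a subset $\varphi_1,\dots,\varphi_m$ with $\log m\ge n\varepsilon^2/(2J)$. Define

$$\psi_j=(1-s)B+s\varphi_j,\qquad s=\frac{c_1\varepsilon}{\delta\sqrt J},\qquad 0<c_1\le\tfrac12 .$$

These functions lie in $\operatorname{conv}F$ and take values in $[B/2,B]$. Their mutual distances are between $s\delta$ and $4s\delta$. By (5.10), their mutual divergences are at most $32c_1^2n\varepsilon^2/(BJ)$, which is at most $(\log m)/4$ for small $c_1$. For large $C_1$ we also have $m\ge16$.

Fano's inequality now shows that any rule for identifying $j$ errs with average probability at least $1/2$. By (5.9),

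$$R_n(F)\ge c\,s^2\delta^2\ge c\,\varepsilon_n^2/\log n.\qquad\square$$
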